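# Convexity Guarantee for Dual Search in Redundancy Optimization: Matroids and the Erlang Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone transformation such as a $p$-th power can rescue a dual search, but it may leave a nonconvex subproblem. We consider redundancy optimization in a coherent system with independent components in active parallel redundancy. An increasing transformation of the reliability can be concave in the relaxed redundancy levels if and only if the minimal path sets are the bases of a matroid, as in $k$-out-of-$n$ systems and all-terminal networks. For rank $r$ and $p>0$, the $p$-th power of the reliability is concave exactly when $p\leqslant 1/r$. More strongly, the reliability becomes concave under the inverse of the Erlang distribution function of order $r$. Every continuous increasing transformation that works for all matroids of rank $r$ is a concave function of this one. For matroid systems with linear resource constraints, the continuous relaxation therefore has no duality gap, and it can be solved approximately with polynomially many approximate evaluations. The integer problem inherits global cuts and, when resources are ample, explicit gap bounds. Every other system has an instance on which the Lagrangian dual search fails under all strictly increasing transformations of the objective.

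**Key words:** Integer programming, Dual search, Convexification, Redundancy optimization, Matroid

## 1. Introduction

This paper deals with the constrained redundancy optimization problem

$$(P)\qquad \max\ R[x] \tag{1.1a}$$

$$\text{s.t.}\quad A(x-L)\leqslant b, \tag{1.1b}$$

$$x\in X=\{x\in\mathbb Z^n\mid L\leqslant x\leqslant U\}. \tag{1.1c}$$

Here $A=(a_{ji})$ is a nonnegative $m\times n$ matrix, $b>0$, and $0\leqslant L\leqslant U$ are integer vectors. Subsystem $i\in E=\{1,\ldots,n\}$ consists of $x_i$ components in parallel. Each of them fails with probability $q_i\in(0,1)$, and all failures are independent. The system works when the working subsystems contain a member of $\mathcal B$, the family of minimal path sets. We assume that $\mathcal B$ and its members are nonempty.

Put $w_i=-\ln q_i$. For $y\in\mathbb R^n_+$, let $R(y)$ be the probability that the system works when subsystem $i$ fails with probability $e^{-y_i}$. The objective in (1.1a) is $R[x]=R(w_1x_1,\ldots,w_nx_n)$, and square brackets have the same meaning for other functions of $y$. Dropping integrality gives the continuous relaxation $(\bar P)$.

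A strictly increasing function $T$ on $[0,1)$ may be applied to the objective without changing the optimal solutions. The resulting Lagrangian relaxation and dual are

$$(PR_\lambda)\qquad \max_{x\in X}\ T(R[x])-\lambda^{\top}\big(A(x-L)-b\big), \tag{1.2}$$

$$(D)\qquad \min_{\lambda\in\mathbb R^m_+}\ v(PR_\lambda), \tag{1.3}$$

where $v(\cdot)$ denotes an optimal value. Values of $(P)$ and $(\bar P)$ are measured after $T$ has been applied.

Li and Sun (2000) proved that a high power of the objective, combined with a norm aggregation of the constraints, guarantees the success of dual search in finite integer programs. Redundancy optimization in complex systems was their first application. They also pointed to the price of the method: the relaxation remains a nonconvex global optimization problem. For series systems there is no such difficulty, because $\ln R$ is separable and concave (Everett (1963), Barlow and Proschan (1975)). Complex systems have been treated by heuristics, by reduction to convex *maximization* (Sun et al. (2001)), and by sampled mixed integer models (Park (2020)). See Coit and Zio (2019) for a survey.

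A small example shows what can go wrong. Let subsystem 1 be in parallel with the series connection of subsystems 2 and 3. Take $q=(2/3,1/2,1/2)$ and $X=\{0,1,2\}^3$, and dualize the constraints $x_i\leqslant1$. The optimal solution is $(1,1,1)$, while

$$R[1,1,1]=\tfrac12,\qquad R[2,0,0]=\tfrac59,\qquad R[0,2,2]=\tfrac9{16}. \tag{1.4}$$

The first point is the midpoint of the other two. It therefore solves $(PR_\lambda)$ for no $\lambda$ and no $T$.

We show that this configuration is the only obstruction to convexity, and we find the best transformation when it is absent. Call the system a *matroid system of rank $r$* if $\mathcal B$ is the set of bases of a matroid of rank $r$. Let

$$G_r(t)=e^{-t}\sum_{j\geqslant r}\frac{t^j}{j!},\qquad G_r'(t)=\frac{t^{r-1}e^{-t}}{(r-1)!}, \tag{1.5}$$

be the Erlang distribution function of order $r$ and its density. Our main result is that

$$\Phi=G_r^{-1}\circ R \tag{1.6}$$

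is concave for every matroid system of rank $r$. For every other system, none of the level sets $\{R\geqslant\rho\}$, $0<\rho<1$, is convex.

The closest earlier results concern matroid polynomials. Anari et al. (2021) and Brändén and Huh (2020) proved that the basis generating polynomial is log-concave. We use this theorem, which describes $R$ near $y=0$. The log-concavity of $R$ itself can be deduced from the results of Brändén and Huh on M-convex sets, and we do not claim it as new. Dughmi et al. (2011) proved the related fact that the expected rank is concave in $y$.

Log-concavity does not give the sharp power, and its tangent bounds soon become vacuous when $R$ is close to one, which is the case of practical interest. The concavity of (1.6) remains informative there. It is a counterpart of the inequality of Ehrhard (1983), with the Erlang distribution in place of the normal one. Our induction on an extreme eigenvalue is in the spirit of the Bochner method of Shenfeld and van Handel (2019).

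Section 2 proves the concavity of $\Phi$. Section 3 determines the admissible powers and characterizes the systems that can be convexified. Section 4 draws the consequences for dual search and for integer designs. Two classes of applications appear in Section 5, and Section 6 discusses what remains open.

## 2. The Erlang transformation

Let $R_i(y)$ be the reliability conditional on subsystem $i$ working. Conditioning on the state of that subsystem gives

$$\partial_iR=R_i-R. \tag{2.1}$$

In a matroid system, $R_i$ is the reliability of the contraction by $i$. Its rank is $r-1$ unless $i$ is a loop. Thus (2.1) relates the transformations of orders $r$ and $r-1$, and we first study that relation in one variable.

Fix $r\geqslant2$ and put $k=r-1$. For $\alpha>0$, let $F_\alpha=G_r+\alpha G_r'$. Then

$$F_\alpha'(t)=\frac{t^{k-1}e^{-t}\ell(t)}{k!},\qquad \ell(t)=\alpha k+(1-\alpha)t. \tag{2.2}$$

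If $\alpha\leqslant1$, then $F_\alpha$ increases from 0 to 1, and we set $t_\alpha=\infty$. If $\alpha>1$, then $F_\alpha$ increases to a maximum and then decreases to the limit 1, and we let $t_\alpha$ be the unique solution of $F_\alpha(t)=1$. In both cases the set $\{t>0\mid F_\alpha(t)<1\}$ is $(0,t_\alpha)$, and $\ell>0$ on it. Define

$$\sigma(t,\alpha)=G_k^{-1}(F_\alpha(t)),\qquad 0<t<t_\alpha. \tag{2.3}$$

This function is smooth, and its partial derivatives $\sigma_t$ and $\sigma_\alpha$ are positive. The next proof counts sign changes, as in the comparison of gamma distributions by van Zwet (1964).

**LEMMA 2.1.** *For each $\alpha>0$, the function $\sigma(\cdot,\alpha)$ is convex on $(0,t_\alpha)$.*

*Proof.* Write $\sigma(t)$ for $\sigma(t,\alpha)$. Given $\beta>0$ and $0\leqslant t_0<t_\alpha$, put

$$\Delta(t)=F_\alpha(t)-G_k(\beta(t-t_0)),\qquad t_0\leqslant t<t_\alpha.$$

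The sign of $\Delta(t)$ is that of $\sigma(t)-\beta(t-t_0)$. Moreover, $\Delta(t_0)\geqslant0$ and $\lim_{t\uparrow t_\alpha}\Delta(t)\geqslant0$. By (2.2), $\Delta'$ has the sign of

$$h(t)=(k-1)\ln\frac{t}{t-t_0}+\ln\ell(t)+(\beta-1)t+c,$$

where $c$ is a constant. Differentiating twice gives

$$\ell(t)^2h''(t)=(k-1)\left(\frac{\ell(t)}{t}\right)^2\left[\left(\frac{t}{t-t_0}\right)^2-1\right]-(1-\alpha)^2. \tag{2.4}$$

Both $\ell(t)/t$ and the bracket are nonnegative and nonincreasing. Hence (2.4) is nonincreasing in $t$. When $t_0=0$ it is nonpositive, so that $h$ is concave.

We first show that $\sigma(t)/t$ is nondecreasing. Otherwise, with $t_0=0$ and a suitable $\beta$, there are $t_1<t_2$ with $\Delta(t_1)>0>\Delta(t_2)$. In view of the end values of $\Delta$, the derivative $\Delta'$ takes the signs $+,-,+$ in this order. So does $h$, which is impossible for a concave function.

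Now suppose that $\sigma$ is not convex. Then there are $t_1<t_2<t_3$ such that $\sigma(t_2)$ lies above the chord between $t_1$ and $t_3$. Since $\sigma$ is positive and increasing and $\sigma(t)/t$ is nondecreasing, this chord has the form $\beta_0(t-t_0)$ with $\beta_0>0$ and $0\leqslant t_0<t_1$. For $\beta$ slightly larger than $\beta_0$,

$$\Delta(t_1)<0,\qquad \Delta(t_2)>0,\qquad \Delta(t_3)<0.$$

Using the end values again, we find that $\Delta'$, and hence $h$, takes the signs $-,+,-,+$ in this order. By the mean value theorem, $h'$ takes the signs $+,-,+$, and $h''$ takes the signs $-,+$. This contradicts the monotonicity of (2.4). □

Next we describe the behavior at the origin. Let $B(y)=\sum_{P\in\mathcal B}\prod_{i\in P}y_i$ be the basis generating polynomial.

**LEMMA 2.2.** *Consider a matroid system of rank $r\geqslant2$.*

(i) *For $y>0$, the function $\varphi(\tau,y)=\Phi(\tau y)/\tau$ extends smoothly to $\tau=0$, with $\varphi(0,y)=(r!\,B(y))^{1/r}$. The latter function is concave in $y$.*

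(ii) *For $\alpha>0$, the function $s(t,\alpha)=\sigma(t,\alpha)/t$ extends smoothly to $t=0$, with $s(0,\alpha)=\alpha^{1/k}$.*

*Proof.* Near $t=0$, the function $(j!\,G_j(t))^{1/j}$ is $t$ times an analytic function whose value at 0 is 1. Its inverse has the same form.

Every path set has at least $r$ elements. Hence $R(\tau y)/\tau^r$ is analytic in $(\tau,y)$ and equals $B(y)>0$ at $\tau=0$. Similarly, $k!\,F_\alpha(t)/t^k$ is analytic and equals $\alpha$ at $t=0$. Taking roots and composing with the above inverses gives both extensions.

For every matroid, $\ln B$ is concave on the positive orthant (Anari et al. (2021), Brändén and Huh (2020)). Thus $B^{1/r}$ is positive, quasiconcave and homogeneous of degree one, and so it is concave. □

**THEOREM 2.1.** *For every matroid system of rank $r$, the function $\Phi=G_r^{-1}\circ R$ is concave on $\mathbb R^n_+$.*

*Proof.* Loops do not affect $R$, so we delete them. If $r=1$, then $\Phi(y)=\sum_iy_i$. Let $r\geqslant2$, and assume the theorem for rank $k=r-1$. Each function $\Phi_i=G_k^{-1}\circ R_i$ is then concave. By (2.1), $R_i=G_r(\Phi)+G_r'(\Phi)\,\partial_i\Phi$. On the positive orthant we have $\partial_i\Phi>0$ and $0<R_i<1$, and therefore

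$$\Phi_i=\sigma(\Phi,\partial_i\Phi). \tag{2.5}$$

Since $\Phi$ is continuous on $\mathbb R^n_+$, it suffices to prove that $\nabla^2\Phi(y)\preceq0$ at a fixed point $y>0$. We follow the Hessian along the segment from the origin to $y$. Put

$$\varphi_0=\varphi(0,y),\qquad \alpha_i=\frac{\partial\varphi}{\partial y_i}(0,y)>0,\qquad N=\operatorname{diag}(\alpha_i/y_i).$$

Euler's identity gives $\sum_iy_i\alpha_i=\varphi_0$. For $0<\tau\leqslant1$, define

$$K(\tau)=\nabla^2\Phi(\tau y),\qquad \mu(\tau)=\max\{u^{\top}K(\tau)u\mid u^{\top}Nu=1\}.$$

In the rest of the proof, constants may depend on the system and on $y$, but not on $\tau$.

We have $K(\tau)=\tau^{-1}\nabla_y^2\varphi(\tau,y)$ and $\nabla_y^2\varphi(0,y)\preceq0$. Hence $\mu$ is bounded above on $(0,1]$. It is also locally Lipschitz. Take a point $\tau$ at which $\mu$ is differentiable and positive, and let $u$ attain the maximum there. Then

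$$K(\tau)u=\mu Nu,\qquad \mu'(\tau)=u^{\top}K'(\tau)u=\sum_iy_i\,\partial_i\partial_u^2\Phi(\tau y). \tag{2.6}$$

Differentiate (2.5) twice in the direction $u$ at the point $\tau y$:

$$\partial_u^2\Phi_i=\sigma_t\,\partial_u^2\Phi+\sigma_\alpha\,\partial_i\partial_u^2\Phi+\sigma_{tt}(\partial_u\Phi)^2+2\sigma_{t\alpha}\,\partial_u\Phi\,\partial_u\partial_i\Phi+\sigma_{\alpha\alpha}(\partial_u\partial_i\Phi)^2.$$

The left side is nonpositive by induction, and $\sigma_{tt}\geqslant0$ by Lemma 2.1. By (2.6), $\partial_u^2\Phi=\mu$ and $\partial_u\partial_i\Phi=\mu\alpha_iu_i/y_i$. Consequently,

$$\partial_i\partial_u^2\Phi\leqslant-\mu\left[\frac{\sigma_t}{\sigma_\alpha}+2\,\frac{\sigma_{t\alpha}}{\sigma_\alpha}\,\frac{\alpha_iu_i}{y_i}\,\partial_u\Phi+\frac{\sigma_{\alpha\alpha}}{\sigma_\alpha}\,\mu\left(\frac{\alpha_iu_i}{y_i}\right)^2\right]. \tag{2.7}$$

The derivatives of $\sigma$ in (2.7) are evaluated at

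$$t=\tau\varphi(\tau,y)=\tau\varphi_0+O(\tau^2),\qquad \alpha=\frac{\partial\varphi}{\partial y_i}(\tau,y)=\alpha_i+O(\tau).$$

For $0\leqslant\tau\leqslant1$ these points form a compact curve on which $s$ is smooth and $s_\alpha>0$. Substituting $\sigma=ts$ and using $s(0,\alpha)=\alpha^{1/k}$, we obtain

$$\frac{\sigma_t}{\sigma_\alpha}=\frac{k\alpha_i}{\tau\varphi_0}+O(1),\qquad \frac{\sigma_{t\alpha}}{\sigma_\alpha}=\frac1{\tau\varphi_0}+O(1),\qquad \frac{\sigma_{\alpha\alpha}}{\sigma_\alpha}=O(1). \tag{2.8}$$

Also $\partial_u\Phi=\sum_j\alpha_ju_j+O(\tau)$, and both $u$ and $\mu$ are bounded. Multiply (2.7) by $y_i$ and sum over $i$. For some constant $C$, this gives

$$\mu'(\tau)\leqslant-\mu\left[\frac k\tau+\frac{2}{\tau\varphi_0}\Big(\sum_i\alpha_iu_i\Big)^2-C\right]\leqslant\Big(C-\frac k\tau\Big)\mu. \tag{2.9}$$

It follows that the locally Lipschitz function $\tau^ke^{-C\tau}\max\{\mu(\tau),0\}$ is nonincreasing on $(0,1]$. It tends to zero as $\tau\downarrow0$, because $k\geqslant1$ and $\mu$ is bounded above. So it vanishes identically, and $\mu(1)\leqslant0$. □

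## 3. p-th power transformation and the matroid condition

Theorem 2.1 identifies all transformations that work for a given rank.

**COROLLARY 3.1.** *Let $T$ be continuous and increasing on $[0,1)$. Then $T\circ R$ is concave for all matroid systems of rank $r$ if and only if $T\circ G_r$ is concave.*

*Proof.* If $T\circ G_r$ is concave, then $T\circ R=(T\circ G_r)\circ\Phi$ is an increasing concave function of a concave function. Conversely, consider the system that works when at least $r$ of its $n$ subsystems work. By the Poisson limit theorem, $R(t/n,\ldots,t/n)\to G_r(t)$ as $n\to\infty$. Thus $T\circ G_r$ is a pointwise limit of concave functions. □

For powers, the threshold is the same for every individual system of rank $r$.

**COROLLARY 3.2.** *For a matroid system of rank $r$ and $p>0$, the function $R^p$ is concave on $\mathbb R^n_+$ if and only if $p\leqslant1/r$.*

*Proof.* For sufficiency, it is enough to show that $G_r^{1/r}$ is concave, that is, $G_rG_r''\leqslant(1-1/r)(G_r')^2$. We have $G_r''/G_r'=(r-1-t)/t$, so the inequality is clear for $t\geqslant r-1$. For $t<r-1$, comparison of (1.5) with a geometric series gives $G_r/G_r'\leqslant t/(r-t)$. Hence

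$$\frac{G_rG_r''}{(G_r')^2}\leqslant\frac{r-1-t}{r-t}\leqslant\frac{r-1}{r}.$$

For necessity, fix $y>0$. If $p>1/r$, then $R(\tau y)^p$ is positive for $\tau>0$ and is $o(\tau)$ as $\tau\downarrow0$. It cannot be concave in $\tau$. □

We turn to the other systems. Each of them contains the configuration of Section 1.

**LEMMA 3.1.** *Suppose that $\mathcal B$ is not the set of bases of a matroid. Then there are distinct $e,f,g\in E$ and a set $I\subseteq E\setminus\{e,f,g\}$ such that $I+e$ and $I+f+g$ are path sets, while $I+f$ and $I+g$ are not.*

*Proof.* Consider the following condition: for all $P,P'\in\mathcal B$ and $e\in P\setminus P'$, there is $f\in P'\setminus P$ such that $P-e+f$ is a path set.

Suppose that it holds. Start from a path set of least size and exchange repeatedly towards a given $P'\in\mathcal B$. Every set obtained has least size, and the last one is contained in $P'$, so it equals $P'$. All members of $\mathcal B$ thus have equal size, and the condition is the basis exchange axiom.

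The condition therefore fails for some $P,P',e$. Choose a minimal set $S\subseteq P'\setminus P$ for which $(P-e)\cup S$ is a path set. It exists because $e\notin P'$, and $|S|\geqslant2$ because the exchange fails. Take distinct $f,g\in S$ and let $I=(P-e)\cup(S\setminus\{f,g\})$. □

**LEMMA 3.2.** *Suppose that the system is not a matroid system, and let $0<\rho<1$. Then there are rational $y^1,y^2\in\mathbb R^n_+$, differing in only three coordinates, such that*

$$R(y^1)>\rho,\qquad R(y^2)>\rho,\qquad R\big((y^1+y^2)/2\big)<\rho. \tag{3.1}$$

*At the midpoint, these three coordinates are positive and $R$ has positive partial derivatives in them.*

*Proof.* Take $I,e,f,g$ from Lemma 3.1. Set $y_i=M$ on $I$, and $y_i=0$ outside $I\cup\{e,f,g\}$. As $M\to\infty$, the reliability tends to that of $e$ in parallel with the series pair $f,g$. At $(y_e,y_f,y_g)=(a,t,t)$ this limit $R_\infty$ satisfies

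$$-\ln(1-R_\infty)=a+\kappa(t),\qquad \kappa(t)=t-\ln(2-e^{-t}).$$

The function $\kappa$ is strictly convex and increases from 0 to $\infty$.

Let $a=-\ln(1-\rho)$ and choose $t$ with $\kappa(t)=a$. Then $R_\infty=\rho$ at $(a,0,0)$ and at $(0,t,t)$. At their midpoint $R_\infty<\rho$, because $\kappa(t/2)<a/2$. Increase $a$ and $t$ slightly to rational values and take a large integer $M$. This gives (3.1). At the midpoint each of $e,f,g$ is pivotal with positive probability, which proves the last assertion. □

**THEOREM 3.1.** *Let $r$ be the least size of a path set. The following statements are equivalent:*

(a) *the system is a matroid system;*

(b) *$G_r^{-1}\circ R$ is concave on $\mathbb R^n_+$;*

(c) *$R^{1/r}$ is concave on $\mathbb R^n_+$;*

(d) *$T\circ R$ is concave on $\mathbb R^n_+$ for some strictly increasing $T$;*

(e) *the set $\{y\in\mathbb R^n_+\mid R(y)\geqslant\rho\}$ is convex for some $\rho\in(0,1)$.*

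*Proof.* Theorem 2.1 gives (a) ⇒ (b). The concavity of $G_r^{1/r}$ gives (b) ⇒ (c). The implications (c) ⇒ (d) ⇒ (e) are immediate, and Lemma 3.2 gives (e) ⇒ (a). □

## 4. Dual search and integer designs

Theorem 3.1 separates all systems into two classes with respect to dual search.

**THEOREM 4.1.** (i) *Consider a matroid system of rank $r$, and let $T=G_r^{-1}$ or $T(\rho)=\rho^p$ with $0<p\leqslant1/r$. For all data $q,A,b,L,U$, the relaxation $(\bar P)$ has an optimal primal-dual pair and no duality gap.*

(ii) *For any other system, there are data with $m=3$ such that, for every strictly increasing $T$ and every $\lambda\geqslant0$, the optimal solution of $(P)$ does not solve $(PR_\lambda)$. The same holds for $(\bar P)$ and its Lagrangian relaxation.*

*Proof.* (i) The objective is continuous and concave on the box, and $x=L$ satisfies (1.1b) strictly. The multiplier theorem of convex programming applies (Rockafellar (1970), Section 28).

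(ii) Take $y^1,y^2$ from Lemma 3.2. Choose a common value $w_i=w$ such that $x^1=y^1/w$, $x^2=y^2/w$ and their midpoint $\hat x$ are integer vectors. Let $L$ and $U$ be the coordinatewise minimum and maximum of $x^1$ and $x^2$. Impose $x_i\leqslant\hat x_i$ in the three free coordinates.

By monotonicity and the last assertion of Lemma 3.2, $\hat x$ is the unique optimal solution of both $(P)$ and $(\bar P)$. By (3.1), the average of the Lagrangian values at $x^1$ and $x^2$ exceeds the value at $\hat x$. □

Part (ii) does not conflict with Li and Sun (2000), who transform the constraints as well. For matroid systems, their method can be applied to a positive convex objective of the form $c-\Phi[x]$. Powers $p\geqslant1$ and $t$-norms with $t\geqslant1$ preserve the convexity of positive functions. Their success guarantee for the integer problem is then obtained with convex integer subproblems.

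The concavity of $\Phi$ also yields cuts that use reliability values at integer points only. Let $e_i$ denote the $i$-th unit vector.

**COROLLARY 4.1.** *In a matroid system of rank $r$, let $x\geqslant0$ satisfy $R[x]>0$. Then, for all $z\geqslant0$,*

$$\Phi[z]\leqslant\Phi[x]+\sum_{i=1}^n\frac{w_i}{1-q_i}\cdot\frac{R[x+e_i]-R[x]}{G_r'(\Phi[x])}\,(z_i-x_i). \tag{4.1}$$

*Proof.* We have $R[x+e_i]=(1-q_i)R_i[x]+q_iR[x]$. By (2.1), the right side of (4.1) is the tangent plane at $x$. □

If $R[L]>0$, outer approximation (Duran and Grossmann (1986)) with these cuts solves $(P)$ exactly in finitely many iterations. Indeed, $X$ is finite, and the bounds meet as soon as the master problem returns a point for the second time.

The next theorem bounds the loss due to integrality. Its second part uses randomized rounding (Raghavan and Thompson (1987)), and the resulting bound does not depend on $n$.

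**THEOREM 4.2.** *Consider a matroid system of rank $r$, and let $\bar x$ be feasible for $(\bar P)$.*

(i) *Suppose that $\theta=1-\max_j\sum_ia_{ji}/b_j\geqslant0$. Then $x=\lceil L+\theta(\bar x-L)\rceil$ is feasible for $(P)$. For $F=\Phi$ and for $F=R^{1/r}$,*

$$F[x]\geqslant\theta F[\bar x]+(1-\theta)F[L]. \tag{4.2}$$

*In particular, for $T=G_r^{-1}$,*

$$0\leqslant v(D)-v(P)\leqslant(1-\theta)\big(v(\bar P)-\Phi[L]\big). \tag{4.3}$$

(ii) *Let $0<\varepsilon<1$, and suppose that $a_{ji}\leqslant\varepsilon^2b_j/(3\ln(2m))$ for all $i,j$. Put $\theta=(1-\varepsilon)\min_i(1-q_i)/w_i$. Then some $x$ feasible for $(P)$ satisfies*

$$1-R[x]\leqslant2\Big(1-G_r\big(\theta\Phi[\bar x]+(1-\theta)\Phi[L]\big)\Big). \tag{4.4}$$

*Proof.* (i) We have $L\leqslant x\leqslant U$ and $A(x-L)\leqslant\theta b+A\mathbf 1\leqslant b$. Monotonicity and concavity give (4.2). By Theorem 4.1(i), $v(P)\leqslant v(D)\leqslant v(\bar P)$. Applying (4.2) to an optimal $\bar x$ gives (4.3).

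(ii) Let $z=L+(1-\varepsilon)(\bar x-L)$ and $f_i=z_i-\lfloor z_i\rfloor$. Independently, set $x_i=\lfloor z_i\rfloor+1$ with probability $f_i$, and $x_i=\lfloor z_i\rfloor$ otherwise. Then $x\in X$. Since $1-q_i\leqslant w_i$,

$$\mathbb E\,q_i^{x_i}=q_i^{\lfloor z_i\rfloor}\big(1-(1-q_i)f_i\big)\leqslant\exp\big(-w_iL_i-(1-q_i)(z_i-L_i)\big).$$

The reliability is multiaffine and nonincreasing in the subsystem failure probabilities. Hence

$$\mathbb E\,R[x]\geqslant R[L+\theta(\bar x-L)]\geqslant G_r\big(\theta\Phi[\bar x]+(1-\theta)\Phi[L]\big). \tag{4.5}$$

Put $\gamma=\varepsilon^2/(3\ln(2m))$. The consumption of resource $j$ has mean at most $(1-\varepsilon)b_j$ and variance at most $\gamma b_j^2$. Its independent terms deviate from their means by at most $\gamma b_j$. By Bernstein's inequality, it exceeds $b_j$ with probability at most $\exp(-\varepsilon^2/(3\gamma))=1/(2m)$.

Thus $x$ is feasible with probability at least $1/2$. Conditioning on feasibility at most doubles the mean of $1-R[x]$, and (4.4) follows from (4.5). □

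For fixed $r$, we have $\Phi\sim\ln(1/(1-R))$ as $R\to1$. The theorem therefore controls the exponent of the failure probability without exceeding any resource.

It remains to compute $\bar x$. Exact evaluation of $R$ is #P-hard (Provan and Ball (1983)), so the method must tolerate errors. We use a smoothed form of stochastic gradient ascent (see Nemirovski et al. (2009)).

Let $F=\Phi$ or $F=R^{1/r}$. Let $d_i$ be the largest feasible value of $x_i-L_i$ in $(\bar P)$, and put $\Lambda=\operatorname{diag}(d_i)$. Define

$$H(u)=F[L+\Lambda u],\qquad \mathcal U=\{u\in[0,1]^n\mid A\Lambda u\leqslant b\}.$$

Then $(\bar P)$ amounts to finding $H^*=\max_{\mathcal U}H$. The polytope $\mathcal U$ contains 0 and every unit vector. For $0<\varepsilon<1/2$, set $\eta=\varepsilon/n$, $\beta=\varepsilon^2/(56n^3)$ and $J=\lceil\beta^{-2}\rceil$. All values of $H$ below are estimated with relative error at most $\beta$.

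**Smoothed Ascent Method (SAM)**

*Step 1.* Compute an estimate $\hat M$ of $M=H(2,\ldots,2)$. If $\hat M=0$, return $\bar x=L$. Otherwise set $u^1=0$.

*Step 2.* For $j=1,\ldots,J$, draw $\xi$ uniformly from $[0,1]^n$. Let $\xi^{i,0}$ and $\xi^{i,1}$ be $\xi$ with coordinate $i$ replaced by 0 and by 1. Estimate

$$g_i^j=\big(H(u^j+\eta\xi^{i,1})-H(u^j+\eta\xi^{i,0})\big)/\eta,\qquad i=1,\ldots,n.$$

Let $u^{j+1}$ be the projection of $u^j+\eta g^j/(\hat M\sqrt J)$ onto $\mathcal U$.

*Step 3.* Let $\bar u$ be the mean of $u^1,\ldots,u^J$. Return $\bar x=L+\Lambda(\bar u+\eta\mathbf 1)/(1+\varepsilon)$.

**THEOREM 4.3.** *For a matroid system, (SAM) returns a feasible solution of $(\bar P)$ after $O(n^6/\varepsilon^4)$ projections and $O(n^7/\varepsilon^4)$ estimates. With probability at least $3/4$, this solution satisfies $F[\bar x]\geqslant(1-2\varepsilon)H^*$.*

*Proof.* The function $H$ is concave, nonnegative and nondecreasing on $\mathbb R^n_+$. Hence $H(cu)\leqslant cH(u)$ for $c\geqslant1$. Since $\mathbf 1/n\in\mathcal U$, we have $H^*\leqslant M\leqslant2nH^*$. We may assume that $M>0$.

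The function $\bar H(u)=\mathbb E\,H(u+\eta\xi)$ is concave, and $H(u)\leqslant\bar H(u)\leqslant H(u+\eta\mathbf 1)$. With exact values, $g^j$ would be an unbiased estimate of $\nabla\bar H(u^j)$. With the estimated values, each coordinate has magnitude at most $2M/\eta$ and bias at most $2\beta M/\eta$.

Let $u^*$ maximize $\bar H$ on $\mathcal U$. Projection does not increase the distance to $u^*$. Expanding $\|u^{j+1}-u^*\|^2$ and summing over $j$ therefore gives

$$\sum_{j=1}^J(g^j)^{\top}(u^*-u^j)\leqslant\frac{n\hat M\sqrt J}{2\eta}+\frac{2nM^2\sqrt J}{\eta\hat M}\leqslant\frac{5nM\sqrt J}{\eta}.$$

Taking expectations and using concavity, we obtain

$$\mathbb E\big[\bar H(u^*)-\bar H(\bar u)\big]\leqslant\frac{nM}{\eta}\Big(\frac5{\sqrt J}+2\beta\Big)\leqslant\frac{\varepsilon H^*}{4}.$$

By Markov's inequality, $\bar H(\bar u)\geqslant(1-\varepsilon)H^*$ with probability at least $3/4$. The point $(\bar u+\eta\mathbf 1)/(1+\varepsilon)$ is a convex combination of $\bar u$ and $\mathbf 1/n$, so it lies in $\mathcal U$. The value of $H$ there is at least $\bar H(\bar u)/(1+\varepsilon)$. □

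## 5. Applications

Matroid systems include series and parallel systems, and they are closed under series connection. Two further classes are considered here.

**PROBLEM 1.** A $k$-out-of-$n$ system works when at least $k$ subsystems work. It is a matroid system of rank $k$. More generally, let subsystem $i$ store a linear combination of $r$ data blocks, and let the system work when the surviving combinations determine all the blocks. If the full system works, this is a matroid system of rank $r$.

Take a 2-out-of-3 system with $q_i=0.1$. At $x=(2,2,2)$,

$$1-R[x]=2.98\times10^{-4},\qquad \Phi[x]\approx10.567,\qquad R_i[x]-R[x]=1.98\times10^{-4}.$$

The single cut (4.1) shows that every design with nine components has $\Phi\leqslant15.591$. Its failure probability is therefore at least $2.81\times10^{-6}$. The design $(3,3,3)$ attains $2.998\times10^{-6}$. The tangent planes of $\ln R$ and of $R^{1/2}$ at the same point $x$ give no positive lower bound for these designs.

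For an arbitrary matroid, $R$ is a sum of weighted counts of bases of the truncations of the dual matroid. Given an independence oracle, such counts have a fully polynomial randomized approximation scheme (Anari et al. (2024)). This supplies the estimates for (SAM) with $F=R^{1/r}$, since their probability of error can be made negligible by repetition. Replacing $\varepsilon$ by $\varepsilon/(2r)$ solves $(\bar P)$ to within a factor $1-\varepsilon$ in reliability.

**PROBLEM 2.** Let the subsystems be the links of a connected undirected network with $r+1$ nodes, and let the system work when all nodes can communicate. The minimal path sets are the spanning trees. All results for rank $r$ thus apply, whatever the topology, the link reliabilities and the bounds $L,U$.

Here $1-R$ also has a fully polynomial randomized approximation scheme (Karger (1999)), and so (SAM) can be run with $F=\Phi$. To see this, note that the Erlang hazard rate is nondecreasing. Hence $-\ln(1-G_r)$ is convex and vanishes at 0, which gives

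$$\frac{tG_r'(t)}{1-G_r(t)}\geqslant-\ln(1-G_r(t))\geqslant G_r(t).$$

Thus $\ln(G_r/(1-G_r))$ has derivative at least $1/t$. An estimate of the odds $R/(1-R)$ therefore determines $\Phi$ with no larger relative error. Under the hypothesis of Theorem 4.2(i), rounding the output of (SAM) gives a feasible integer design. With probability at least $3/4$, its value of $\Phi$ is at least $\theta(1-2\varepsilon)$ times the optimal one.

The two-terminal bridge network studied by Li and Sun (2000) belongs to the other class, since its minimal path sets have sizes two and three. By Theorem 3.1, no strictly increasing transformation makes its reliability concave on $\mathbb R^5_+$. With the all-terminal criterion, the same network has rank three, and $R^{1/3}$ is concave.

## 6. Conclusions

For independent components in active parallel redundancy, a transformation of the objective can convexify the relaxed redundancy problem on the whole orthant exactly when the system is a matroid system. The largest admissible power is the reciprocal of the rank. The inverse Erlang distribution function is the best transformation that depends on the rank alone. It gives a success guarantee for dual search in the continuous problem, and convex subproblems and global cuts in the integer problem.

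We have not shown that the integer duality gap vanishes, and we give no exact polynomial algorithm for $(P)$. The problem is NP-hard even for series systems (Chern (1992)). The rounding bounds are weakest when components are very reliable and only a few of them can be afforded. It would be useful to find a discrete version of Theorem 2.1 for this case, possibly with the negative binomial distribution in place of the Erlang distribution.

## References

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2024), Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, *Annals of Mathematics* 199: 259–299.

Anari, N., Oveis Gharan, S. and Vinzant, C. (2021), Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids, *Duke Mathematical Journal* 170: 3459–3504.

Barlow, R.E. and Proschan, F. (1975), *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York.

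Brändén, P. and Huh, J. (2020), Lorentzian polynomials, *Annals of Mathematics* 192: 821–891.

Chern, M.S. (1992), On the computational complexity of reliability redundancy allocation in a series system, *Operations Research Letters* 11: 309–315.

Coit, D.W. and Zio, E. (2019), The evolution of system reliability optimization, *Reliability Engineering and System Safety* 192: 106259.

Dughmi, S., Roughgarden, T. and Yan, Q. (2011), From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions, *Proceedings of the 43rd ACM Symposium on Theory of Computing*: 149–158.

Duran, M.A. and Grossmann, I.E. (1986), An outer-approximation algorithm for a class of mixed-integer nonlinear programs, *Mathematical Programming* 36: 307–339.

Ehrhard, A. (1983), Symétrisation dans l'espace de Gauss, *Mathematica Scandinavica* 53: 281–301.

Everett, H. (1963), Generalized Lagrange multiplier method for solving problems of optimum allocation of resources, *Operations Research* 11: 399–417.

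Karger, D.R. (1999), A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem, *SIAM Journal on Computing* 29: 492–514.

Li, D. and Sun, X.L. (2000), Success guarantee of dual search in integer programming: p-th power Lagrangian method, *Journal of Global Optimization* 18: 235–254.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009), Robust stochastic approximation approach to stochastic programming, *SIAM Journal on Optimization* 19: 1574–1609.

Park, Y.W. (2020), MILP models for complex system reliability redundancy allocation with mixed components, *INFORMS Journal on Computing* 32: 600–619.

Provan, J.S. and Ball, M.O. (1983), The complexity of counting cuts and of computing the probability that a graph is connected, *SIAM Journal on Computing* 12: 777–788.

Raghavan, P. and Thompson, C.D. (1987), Randomized rounding: A technique for provably good algorithms and algorithmic proofs, *Combinatorica* 7: 365–374.

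Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

Shenfeld, Y. and van Handel, R. (2019), Mixed volumes and the Bochner method, *Proceedings of the American Mathematical Society* 147: 5385–5402.

Sun, X.L., McKinnon, K.I.M. and Li, D. (2001), A convexification method for a class of global optimization problems with applications to reliability optimization, *Journal of Global Optimization* 21: 185–199.

van Zwet, W.R. (1964), *Convex Transformations of Random Variables*, Mathematisch Centrum, Amsterdam.
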